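\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of optimal complexity for the ultraspherical ADI Poisson solver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{qin} asserts that, under a smoothness assumption, the alternating direction implicit (ADI) method solves the ultraspherical discretization of the Dirichlet Poisson problem on a square to a given tolerance in a number of steps independent of the truncation size. We prove this for the solver as specified there, with a fixed continuous right-hand side and a zero initial iterate, by integration by parts and a telescoping sum. The proof needs no eigenvalues, no Zolotarev numbers and no smoothness assumption. It bounds the Frobenius norm of the error and allows any shift pairs $(p,-p)$ with $p$ in a fixed compact subinterval of $(0,\infty)$. We also consider arbitrary initial errors that satisfy the smoothness assumption. For these, dominated convergence bounds the eigenvector coefficients of the error, which is what the original proof estimates, and an example shows that the bound can fail in the matrix 2-norm.
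\end{abstract}

\section{Introduction}\label{sec:intro}

Let $f$ be continuous on the square. We are concerned with the cost of solving
\begin{equation}\label{poisson}
u_{xx}+u_{yy}=f\quad\text{in }[-1,1]^2,\qquad u=0\quad\text{on the boundary},
\end{equation}
by a spectral method with $n^2$ unknowns. A tensor product discretization turns \eqref{poisson} into a Sylvester equation, to which the alternating direction implicit (ADI) method of \citet{pea} applies. With banded matrices one step takes $\mathcal O(n^2)$ operations, so the cost is decided by the number of steps.

For finite differences, iteration counts that do not grow under mesh refinement go back to \citet{gui} and \citet{lyn}. For spectral methods, \citet{for} reach a tolerance $\epsilon$ in $\mathcal O(\log n\log(1/\epsilon))$ steps. \citet{qin} combines ADI with the ultraspherical spectral (US) method of \citet{olv}. Theorem~1 of that paper states that, if the initial error satisfies a smoothness condition (Assumption~\ref{ass} below), then the error $E^k$ after $k$ steps obeys
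\begin{equation}\label{goal}
\|E^{k_\epsilon}\|\le\sqrt3\,\epsilon\quad\text{for some $k_\epsilon$ independent of $n$}.
\end{equation}
The proof given there is the only one we know. It expands the error in eigenvectors and splits the expansion into four parts. It relies on the reality and interlacing of the discrete eigenvalues \citep{cha}, on Newton's bounds for the roots of their characteristic polynomials, and on shifts built from elliptic functions together with an estimate for Zolotarev numbers \citep{bec}.

We replace all of this by an energy argument. The US method is a Galerkin method for the weight $\sqrt{1-x^2}$, and this weight is concave. Integration by parts then shows that every ADI step contracts the residual and that the residual controls the error. Summing the decrements gives Theorem~\ref{thm:main}. It contains \eqref{goal} for every continuous $f$, with no smoothness condition, when the iteration starts from zero as in \citet[Algorithm~1]{qin}.

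One may also read \eqref{goal} as a statement about any initial errors, chosen separately for each $n$, that satisfy the smoothness condition. Here the norm matters. The original proof bounds the sum of squares of the eigenvector coefficients of $E^k$ and takes that sum as an upper bound for $\|E^k\|^2$, although the eigenvectors are not orthogonal. We obtain the bound on the sum by dominated convergence (Theorem~\ref{thm:modal}), and we show that in this generality the bound on $\|E^k\|$ is false (Proposition~\ref{prop}).

The tools are classical. The equivalence of tau and Galerkin methods with shifted weights is recorded in \citet[Remark~3]{cha}. Weighted Hardy and coercivity inequalities are standard in spectral methods \citep{can,ber}. Inequality \eqref{mixed} is a weighted form of the identity $\iint u_{xx}u_{yy}=\iint u_{xy}^2$ from elliptic regularity theory \citep{gri}. Contractivity of Cayley transforms is a familiar device for splitting methods \citep{lio}, and convergence of ADI in infinite dimensions under mild conditions on the shifts is studied by \citet{opm}.

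Section~\ref{sec:us} puts the discretization in Galerkin form, and Section~\ref{sec:adi} proves the main theorem. These two sections are self-contained. Section~\ref{sec:ext} deals with arbitrary initial errors, and Section~\ref{sec:final} closes the paper.

We write $\|\cdot\|$ for the Euclidean norm and the matrix 2-norm, and $\|\cdot\|_F$ for the Frobenius norm. We set $w(x)=\sqrt{1-x^2}$. The symbols $L^2_w$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_w$ refer to the weight $w(x)$ on the interval and to $w(x)w(y)$ on the square. Arithmetic is exact.

\section{Ultraspherical spectral method}\label{sec:us}

Let $V_n$ be the space of real polynomials of degree at most $n+1$ that vanish at $\pm1$. The basis used in \citet{qin} is
\[
\phi_i=T_i-T_{i+2}=2w^2U_i,\qquad 0\le i<n,
\]
where $T_i$ and $U_i$ are the Chebyshev polynomials of the first and second kinds. By the orthogonality of the $U_i$,
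\begin{equation}\label{orth}
\int_{-1}^1\phi_i\phi_j\,w^{-3}=2\pi\delta_{ij}.
\end{equation}
We identify elements of $V_n$ with their coefficient vectors, and an $n\times n$ matrix $X$ with the function $\sum X_{ij}\phi_i(y)\phi_j(x)$ in $V_n\otimes V_n$. A subscript $x$ or $y$ on an operator names the variable in which it acts.

The ultraspherical polynomials $C^{(2)}_i$ are orthogonal for the weight $w^3$. Let $A_1$ and $A_2$ be the banded matrices that send $v\in V_n$ to the first $n$ coefficients of $v$ and of $v''$, respectively, in the basis $C^{(2)}_i$. Let $F$ hold the leading $n\times n$ coefficients of $f$ in the corresponding tensor product basis. The US discretization of \eqref{poisson} is
\begin{equation}\label{us}
A_1XA_2^{\top}+A_2XA_1^{\top}=F.
\end{equation}

The first $n$ ultraspherical coefficients of a function vanish exactly when it is orthogonal, with weight $w^3$, to all polynomials of degree less than $n$. This is the same as being orthogonal to $V_n$ with weight $w$. Let $Q$ be the orthogonal projection of $L^2_w$ onto $V_n$, and define
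\[
Lv=Qv'',\qquad v\in V_n.
\]
Then $A_1$ is invertible, $L=A_1^{-1}A_2$, and \eqref{us} is the Galerkin equation
\begin{equation}\label{galerkin}
(L_x+L_y)X=Q_xQ_yf.
\end{equation}

\begin{lemma}\label{lem:energy}
For all $n$, all $v\in V_n$ and all $u\in V_n\otimes V_n$,
\[
\text{\rm(a)}\quad-\langle Lv,v\rangle\ge\tfrac12\|v\|_w^2,
\qquad\qquad
\text{\rm(b)}\quad\pi\|u\|_F\le\|(L_x+L_y)u\|_w.
\]
\end{lemma}

\begin{proof}
The functions $v$, $u$ and $w$ vanish on the boundary, and $v^2w'\to0$ at $\pm1$, so no boundary terms arise below. Since $w'=-x/w$ and $w''=-w^{-3}$,
\begin{equation}\label{parts}
\int vv'w'=\frac12\int v^2w^{-3}.
\end{equation}
Hence $-\langle Lv,v\rangle=\int v'(vw)'=\|v'\|_w^2+\frac12\int v^2w^{-3}$, and (a) follows from $w^{-3}\ge w$. The Cauchy--Schwarz inequality on the left of \eqref{parts}, with $|w'|\le w^{1/2}w^{-3/2}$, also gives
\begin{equation}\label{hardy}
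\int v^2w^{-3}\le4\|v'\|_w^2.
\end{equation}

For (b), write $w_1=w(x)$ and $w_2=w(y)$. Integrate by parts once in each variable, and apply \eqref{parts} to $u_x$ as a function of $y$ and to $u_y$ as a function of $x$:
\begin{equation}\label{mixed}
\begin{aligned}
\langle u_{xx},u_{yy}\rangle&=\iint(u_xw_2)_y\,(u_yw_1)_x\\
&=\|u_{xy}\|_w^2+\iint\Bigl(\frac{u_x^2w_1}{2w_2^3}+\frac{u_y^2w_2}{2w_1^3}+\frac{xy\,u_xu_y}{w_1w_2}\Bigr)\ge\|u_{xy}\|_w^2.
\end{aligned}
\end{equation}
The last integrand is nonnegative by the arithmetic--geometric mean inequality. The orthogonal projections $Q_x$ and $Q_y$ commute, with $Q_yu_{xx}=u_{xx}$ and $Q_xu_{yy}=u_{yy}$, so $\langle L_xu,L_yu\rangle=\langle u_{xx},u_{yy}\rangle$. Using \eqref{orth}, then \eqref{hardy} in each variable, and then \eqref{mixed}, we obtain
\[
4\pi^2\|u\|_F^2=\iint\frac{u^2}{w_1^3w_2^3}\le16\|u_{xy}\|_w^2\le16\langle L_xu,L_yu\rangle\le4\|(L_x+L_y)u\|_w^2.\qedhere
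\]
\end{proof}

In particular, $L$ is invertible and \eqref{us} has a unique solution $X$.

\section{ADI method}\label{sec:adi}

Put $A=L^{-1}=A_2^{-1}A_1$ and $\hat F=A_2^{-1}FA_2^{-\top}$, so that \eqref{us} reads $AX+XA^{\top}=\hat F$. As in \citet[\S3.2]{qin}, the shifts come in pairs $(p_j,-p_j)$ with $p_j>0$, and the iteration is
\[
(A-p_j)X_{j-1/2}=\hat F-X_{j-1}(A^{\top}+p_j),\qquad
X_j(A^{\top}-p_j)=\hat F-(A+p_j)X_{j-1/2}.
\]
It is well defined because, by Lemma~\ref{lem:energy}(a), $A$ has no positive eigenvalue. The solution $X$ is a fixed point of both half steps, so the error $E^k=X-X_k$ satisfies
\begin{equation}\label{error}
E^k=s_k(A)\,E^0\,s_k(A)^{\top},\qquad s_k(z)=\prod_{j=1}^k\frac{z+p_j}{z-p_j}.
\end{equation}

\subsection{Estimates for the error operator}

We measure the combined effect of the shifts by
\[
\sigma_k=\sum_{j=1}^k\frac{2p_j}{(2+p_j)^2}.
\]

\begin{lemma}\label{lem:decay}
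For all $n,k\ge1$, all positive shifts and all $v\in V_n$,
\[
\|s_k(A)v\|_w\le\|v\|_w,\qquad\|As_k(A)v\|_w\le\sigma_k^{-1/2}\|v\|_w.
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:energy}(a), applied to $Az$, gives $-\langle Az,z\rangle\ge\frac12\|Az\|_w^2$ for $z\in V_n$, and hence $\|A\|_w\le2$. Let $v_j=s_j(A)v$ and $z=(A-p_j)^{-1}v_{j-1}$. Then $v_j=(A+p_j)z$ and $Av_{j-1}=(A-p_j)Az$, so
\[
\|v_{j-1}\|_w^2-\|v_j\|_w^2=-4p_j\langle Az,z\rangle\ge2p_j\|Az\|_w^2\ge\frac{2p_j}{(2+p_j)^2}\|Av_{j-1}\|_w^2.
\]
This computation holds for any vector in place of $v_{j-1}$, so each factor of $s_k(A)$ is a contraction. The factors commute with $A$, whence $\|Av_{j-1}\|_w\ge\|Av_k\|_w$. Summing over $j\le k$ gives $\|v\|_w^2\ge\sigma_k\|Av_k\|_w^2$.
\end{proof}

\subsection{Optimal complexity}

\begin{theorem}\label{thm:main}
Let $f$ be continuous on the square, or merely in $L^2_w$, and let $X_0=0$. Given $\epsilon>0$ and $0<\alpha\le\beta$, there is a $k_\epsilon$, independent of $n$, such that
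\[
\|E^k\|\le\|E^k\|_F\le\epsilon
\]
for all $n$, all $k\ge k_\epsilon$ and all shifts $p_1,\dots,p_k\in[\alpha,\beta]$.
\end{theorem}

\begin{proof}
The polynomials divisible by $(1-x^2)(1-y^2)$ are dense in $L^2_w$: if $r$ is orthogonal to them, then all moments of $r\,w(x)^3w(y)^3$ vanish, and so $r=0$. Choose such a polynomial $h$ with $\|f-h\|_w\le\epsilon$. The number
\[
\Gamma=\sup_n\|L_xQ_xQ_yh\|_w
\]
is finite, because for all large $n$ we have $h\in V_n\otimes V_n$ and the norm is at most $\|h_{xx}\|_w$.

Let $S=s_k(A)$. It commutes with $L$, and $E^0=X$, so \eqref{error} and \eqref{galerkin} give
\[
(L_x+L_y)E^k=S_xS_yQ_xQ_yf=S_xS_yQ_xQ_y(f-h)+(AS)_xS_y\,L_xQ_xQ_yh.
\]
By Lemmas~\ref{lem:energy}(b) and~\ref{lem:decay},
\begin{equation}\label{final}
\pi\|E^k\|_F\le\epsilon+\Gamma\sigma_k^{-1/2}.
\end{equation}
Since $\sigma_k\ge2\alpha k/(2+\beta)^2$, any positive integer $k_\epsilon\ge(2+\beta)^2\Gamma^2/(2\alpha\epsilon^2)$ has the required property.
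\end{proof}

This proves \eqref{goal}. Each step can be carried out with the banded matrices $A_1\pm p_jA_2$, so for fixed $f$ and $\epsilon$ the system \eqref{us} is solved to tolerance $\epsilon$ in $\mathcal O(n^2)$ operations.

\begin{remark}
The proof in \citet{qin} uses the Zolotarev shifts of an interval that does not depend on $n$. Such shifts lie in that interval, so Theorem~\ref{thm:main} applies to them. It applies equally to the constant choice $p_j=1$. A fixed warm start $u_0\in V_m\otimes V_m$, with $n\ge m$, is covered by replacing $f$ with $f-\Delta u_0$.
\end{remark}

\section{Extensions}\label{sec:ext}

We now let the initial error be chosen freely for each $n$. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Arbitrary smooth initial errors}

As in \citet[\S3.2]{qin}, suppose that $A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with eigenvectors $g_i$ normalized by $\|g_i\|=1$. They are ordered by decreasing modulus, so that low frequencies come first. Expanding $E^k=\sum_{i,j}e^k_{ij}\,g_ig_j^{\top}$, we get from \eqref{error}
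\begin{equation}\label{modes}
e^k_{ij}=s_k(\lambda_i)s_k(\lambda_j)\,e^0_{ij}.
\end{equation}
The smoothness condition of \citet[Assumption~1]{qin} is equivalent to the following.

\begin{assumption}\label{ass}
There are positive square-summable sequences $\omega_1$ and $\omega_2$, independent of $n$, such that $|e^0_{ij}|\le\omega_1(i)\omega_2(j)$ for all $n$ and all $i,j\le n$.
\end{assumption}

The assumption refers to eigenvalues by their index, so we must know that $\lambda_i$ does not drift to zero as $n$ grows. We use the textbook continuity of eigenvalues \citep[Chapter~IV, \S3]{kat}. If compact operators $K_n$ converge in norm to $K$, and $\Omega\subset\mathbb C$ is an open set whose closure omits $0$ and whose boundary misses the spectrum of $K$, then for large $n$ the operators $K_n$ and $K$ have equally many eigenvalues in $\Omega$, counted with algebraic multiplicity. Much finer information than the next lemma can be found in \citet{bur}.

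\begin{lemma}\label{lem:limit}
For each fixed $i$, $\lambda_i\to-4/(\pi i)^2$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $H\subset L^2(-1,1)\subset Y$ be the $L^2$ spaces with weights $w^{-3}$ and $w^3$, respectively. Let $\Pi_n$ be the orthogonal projection of $Y$ onto the polynomials of degree less than $n$. The inverse $G$ of the Dirichlet second derivative has kernel $-\frac12(1+\min(x,y))(1-\max(x,y))$, of modulus at most $\frac12w(x)w(y)$. As $1/w$ is integrable, $G$ is Hilbert--Schmidt from $Y$ to $H$. Therefore $G\Pi_n\to G$ in norm, as operators from $Y$ to $H$ and hence on $Y$.

The identity $A_2A=A_1$ says that $(Av)''=\Pi_nv$ for $v\in V_n$. So $G\Pi_n$, whose range lies in $V_n$, restricts to $A$ there, and its nonzero eigenvalues are those of $A$. Likewise $G$ maps $Y$ into $L^2(-1,1)$, where it is self-adjoint. Its nonzero eigenvalues on $Y$ are thus the algebraically simple ones $-4/(\pi i)^2$, with eigenfunctions $\psi_i(x)=\sin(\pi i(1+x)/2)$. Continuity of eigenvalues gives the claim.
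\end{proof}

\begin{theorem}\label{thm:modal}
Let Assumption~\ref{ass} hold. Given $\epsilon>0$ and $0<\alpha\le\beta$, there is a $k_\epsilon$, independent of $n$, such that
\[
\sum_{i,j}|e^k_{ij}|^2\le\epsilon^2
\]
for all $n$, all $k\ge k_\epsilon$ and all shifts in $[\alpha,\beta]$. If $\omega_1$ and $\omega_2$ are summable, then $k_\epsilon$ can be chosen so that also $\|E^k\|\le\epsilon$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:energy}(a) gives $\operatorname{Re}\lambda_i<0$. By Lemma~\ref{lem:limit}, for fixed $i$ the values of $\lambda_i$ for $n\ge i$ lie in a compact subset of the open left half-plane. Hence
\[
\rho_i=\sup_{n\ge i}\ \sup_{\alpha\le p\le\beta}\Bigl|\frac{\lambda_i+p}{\lambda_i-p}\Bigr|<1.
\]
By \eqref{modes},
\[
\sum_{i,j}|e^k_{ij}|^2\le\sum_{i=1}^\infty\rho_i^{2k}\omega_1(i)^2\ \sum_{j=1}^\infty\omega_2(j)^2.
\]
The right side does not involve $n$, and it tends to zero by dominated convergence. In the summable case, argue in the same way with $\|E^k\|\le\sum_{i,j}|e^k_{ij}|\le\sum_i\rho_i^k\omega_1(i)\sum_j\omega_2(j)$.
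\end{proof}

From here on we also use that the $\lambda_i$ are real. This is the case $\gamma=2$ of \citet[Theorem~3.11]{cha}, by which the Gegenbauer tau discretization of the Dirichlet second derivative has real, negative and distinct eigenvalues for $-1/2<\gamma\le5/2$.

\begin{remark}
The original proof also yields a count that is a product of two logarithms. Dyadic shifts give a count of the same form. Put $W_l=\sum_i\omega_l(i)^2$, choose $N$ with $W_2\sum_{i>N}\omega_1(i)^2\le\epsilon^2/2$, and let $[\alpha,\beta]\subset(0,\infty)$ contain $|\lambda_i|$ for all $i\le N$ and all $n\ge i$. Cycle through those shifts $\beta,\beta/2,\beta/4,\dots$ that are at least $\alpha$. Each of these $|\lambda_i|$ is within a factor $2$ of a shift, so every cycle reduces $|e^k_{ij}|$, $i\le N$, by a factor of at least $3$. After $r$ cycles, $\sum|e^k_{ij}|^2\le9^{-r}W_1W_2+\epsilon^2/2$. Thus $\mathcal O(\log(2\beta/\alpha)\log(1/\epsilon))$ steps suffice as $\epsilon\to0$.
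\end{remark}

\subsection{The choice of norm}

The last assertion of Theorem~\ref{thm:modal} does not hold under Assumption~\ref{ass} alone, even if the shifts may depend on $n$. The reason is that the weight in \eqref{orth} is concentrated near the endpoints, where eigenfunctions of comparable frequency look alike.

\begin{proposition}\label{prop}
There are initial errors satisfying Assumption~\ref{ass}, with $\omega_1(i)=\omega_2(i)=i^{-3/4}$, such that $\|E^k\|\to\infty$ as $n\to\infty$ for every fixed $k$ and all positive shifts, which may depend on $n$.
\end{proposition}

\begin{proof}
We keep the notation of Lemma~\ref{lem:limit}. By \eqref{orth}, the Euclidean norm on $V_n$ is $(2\pi)^{-1/2}\|\cdot\|_H$. Take $g_i$ real, with $\langle g_i,\psi_i\rangle_H\ge0$. For fixed $i$, the functions $g_i=\lambda_i^{-1}G\Pi_ng_i$ form a precompact sequence in $H$, and each limit point is an eigenfunction of $G$ for $-4/(\pi i)^2$. So $g_i$ converges in $H$ to a positive multiple of $\psi_i$.

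For $m$ a power of $2$, call $\{i:m\le i<2m\}$ the block $m$. Let $\chi_m$ be the indicator function of the interval $1/(4m)\le1+x\le1/(2m)$. For $i$ in the block we have $\psi_i\ge\sin(\pi/8)$ on this interval. Moreover, since $1-|x|\le w^2\le2(1+x)$,
\[
\|\chi_m\|_H^2\ge\frac{\sqrt m}4,\qquad
\|\psi_i\|_H^2\le2\int_0^\infty\sin^2(\pi it/2)\,t^{-3/2}\,dt=C\sqrt i,
\]
with $C$ an absolute constant. The cosine of the angle in $H$ between $\psi_i$ and $\chi_m$ is therefore bounded below by a positive absolute constant. Together with Lemma~\ref{lem:limit}, this gives an absolute constant $c>0$ such that, for each fixed $m$ and all large $n$,
\begin{equation}\label{block}
\langle g_i,\chi_m\rangle_H\ge c\,\|g_i\|_H\|\chi_m\|_H,\qquad
\frac1{10m^2}\le|\lambda_i|\le\frac1{2m^2}\qquad(m\le i<2m).
\end{equation}

Define
\[
z_m=\sum_{m\le i<2m}i^{-3/4}g_i,\qquad E^0=\sum_mz_mz_m^{\top},
\]
where $m$ runs over the powers of $2$ with $2m\le n$. The blocks are disjoint, so Assumption~\ref{ass} holds. By \eqref{error}, $E^k$ is a sum of positive semidefinite matrices, and $\|E^k\|\ge\|s_k(A)z_m\|^2$ for each such $m$.

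Fix a power of two $M$, and take $n$ so large that the $3k+1$ blocks $M,2M,\dots,2^{3k}M$ occur in $E^0$ and satisfy \eqref{block}. A shift $p$ satisfies $1/20\le pm^2\le1$ for at most three of them, so there is a block $m\ge M$ among them for which no shift does. On this block each factor $(\lambda_i+p_j)/(\lambda_i-p_j)$ has a sign independent of $i$ and modulus at least $1/3$. Taking the inner product with $\chi_m$ gives
\[
\|s_k(A)z_m\|\ge c\,3^{-k}\sum_{m\le i<2m}i^{-3/4}\ge\tfrac12c\,3^{-k}M^{1/4}.
\]
As $M$ is arbitrary, $\|E^k\|\to\infty$.
\end{proof}

In this example $\sum|e^k_{ij}|^2$ stays bounded. The inequality $\|E^k\|^2\le\sum|e^k_{ij}|^2$ used in \citet[\S3.2]{qin} therefore fails, even with a constant factor independent of $n$. Theorem~\ref{thm:main} shows that the conclusion drawn there for the solver is nevertheless correct.

\section{Concluding remarks}\label{sec:final}

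For a fixed right-hand side and a zero initial iterate, the $n$-independent iteration count rests on the identity \eqref{parts}, which gives both the contraction of the residual and the control of the error by the residual. Smoothness is not needed for $k_\epsilon$ to exist. It affects our bound only through the constant $\Gamma$ in \eqref{final}. That bound is crude and is not meant as a guide to choosing shifts or stopping the iteration.

Like the theorem of \citet{qin}, our results concern the Poisson equation with Dirichlet conditions. The vanishing of the boundary terms in Lemma~\ref{lem:energy} depends on these conditions, and we make no claim for Neumann or Robin problems.

\begin{thebibliography}{99}

\bibitem[Beckermann and Townsend(2017)]{bec}
B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

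\bibitem[Bernardi and Maday(1997)]{ber}
C.~Bernardi and Y.~Maday. Spectral methods. In \emph{Handbook of Numerical Analysis}, vol.~V, pages 209--485. North-Holland, 1997.

\bibitem[Burns et~al.(2026)]{bur}
K.~J. Burns, I.~Fontana, D.~Lecoanet and G.~M. Vasil. Characterization of the tau spectrum for eigenvalue problems. arXiv:2610.40307, 2026.

\bibitem[Canuto et~al.(1988)]{can}
C.~Canuto, M.~Y. Hussaini, A.~Quarteroni and T.~A. Zang. \emph{Spectral Methods in Fluid Dynamics}. Springer, 1988.

\bibitem[Charalambides and Waleffe(2008)]{cha}
M.~Charalambides and F.~Waleffe. Spectrum of the Jacobi tau approximation for the second derivative operator. \emph{SIAM J. Numer. Anal.}, 46:280--294, 2008. Numbering as in arXiv:math/0607640.

\bibitem[Fortunato and Townsend(2020)]{for}
D.~Fortunato and A.~Townsend. Fast Poisson solvers for spectral methods. \emph{IMA J. Numer. Anal.}, 40:1994--2018, 2020.

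\bibitem[Grisvard(1985)]{gri}
P.~Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem[Guilinger(1965)]{gui}
W.~H. Guilinger, Jr. The Peaceman--Rachford method for small mesh increments. \emph{J. Math. Anal. Appl.}, 11:261--277, 1965.

\bibitem[Kato(1976)]{kat}
T.~Kato. \emph{Perturbation Theory for Linear Operators}, 2nd edition. Springer, 1976.

\bibitem[Lions and Mercier(1979)]{lio}
P.-L. Lions and B.~Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem[Lynch and Rice(1968)]{lyn}
R.~E. Lynch and J.~R. Rice. Convergence rates of ADI methods with smooth initial error. \emph{Math. Comp.}, 22:311--335, 1968.

\bibitem[Olver and Townsend(2013)]{olv}
S.~Olver and A.~Townsend. A fast and well-conditioned spectral method. \emph{SIAM Rev.}, 55:462--489, 2013.

\bibitem[Opmeer et~al.(2013)]{opm}
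M.~R. Opmeer, T.~Reis and W.~Wollner. Finite-rank ADI iteration for operator Lyapunov equations. \emph{SIAM J. Control Optim.}, 51:4084--4117, 2013.

\bibitem[Peaceman and Rachford(1955)]{pea}
D.~W. Peaceman and H.~H. Rachford, Jr. The numerical solution of parabolic and elliptic differential equations. \emph{J. Soc. Indust. Appl. Math.}, 3:28--41, 1955.

\bibitem[Qin(2025)]{qin}
O.~Qin. An optimal complexity spectral solver for the Poisson equation. arXiv:2502.16805, 2025.

\end{thebibliography}

\end{document}
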